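# Optimal Control for an Elliptic System with Euclidean Norm Constraints: Newton Convergence Uniform in Small Control Costs under an Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded semismooth Newton algorithm is analyzed for the control of a linear elliptic system with a pointwise Euclidean norm constraint and control cost $\alpha\ge0$. Let $p_0$ be the adjoint state for $\alpha=0$, and suppose that $1/|p_0|$ is integrable against test functions in $H^2\cap H^1_0$. Then convergence is global and superlinear for every $\alpha\ge0$. For small $\alpha$, the error is at least halved in each step from an index on that depends neither on $\alpha$ nor on the initial guess. No transversality is required, and $p_0$ may vanish on a Cantor set. Higher integrability gives explicit rates. When the constraint set is the unit ball and the control acts on the whole domain, the same condition gives quadratic convergence for almost every small $\alpha$. In this case, for a bounded source term and an open dense set of targets in a Hölder space, convergence is quadratic uniformly in all small $\alpha\ge0$.

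*Key words and phrases.* optimal control, Euclidean norm constraint, semismooth Newton method, vanishing control cost, bang-bang control.

## 1. Introduction

Semismooth Newton methods for control constrained problems are well understood when the weight $\alpha>0$ of the control cost is fixed, see [5, 9]. For elliptic systems with a pointwise Euclidean norm constraint, Kunisch and Lu [8, Theorem 3.4] proved local superlinear convergence. They also observed numerically that the region of convergence shrinks with $\alpha$. For fixed $\alpha>0$, Hinze and Vierling [6] obtained global convergence for box constraints, with order $3/2$ under a nondegeneracy condition. D. Wachsmuth [10] proved global and superlinear convergence for a general class of strongly convex problems. For $\alpha=0$ and scalar controls, D. and G. Wachsmuth [11] proved local superlinear convergence of a Newton method when the gradient of the adjoint state does not vanish on its zero set. None of these results gives a rate that is uniform as $\alpha\to0$. Our aim is to provide such rates for the problem of [8].

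The cost functional is
$$J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|\chi_{\tilde\Omega}u\|^2,\qquad \alpha\ge0,$$
and the state equation is
$$\Lambda y=\chi_{\tilde\Omega}u+d,\qquad y|_{\partial\Omega}=0. \tag{1.1}$$
Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a smooth bounded domain, $\tilde\Omega\subset\Omega$ is a subdomain, and $y_d,d\in L^2(\Omega)^m$. The operator $\Lambda$ is a strongly elliptic second order system with smooth coefficients. We assume that $\Lambda$ and its formal adjoint $\Lambda^T$ are isomorphisms from $V=(H^2\cap H_0^1)^m$ onto $(L^2)^m$. Let $B$ be an invertible matrix and $b\in\mathbb R^m$.

**Problem 1.1.** Minimize $J(y,u)$ subject to (1.1) and $|Bu(x)-b|\le1$ for a.e. $x\in\tilde\Omega$.

We modify the algorithm of [8] in three ways. The multiplier is eliminated, as in the dual formulation of [6, 10]. The Newton matrix, but not the right hand side, is regularized by the residual. This idea comes from the finite dimensional Jacobian smoothing methods [2, 7]. Finally, a conditional gradient sequence [4] serves as a safeguard.

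Let $p_0$ be the adjoint state for $\alpha=0$, and let $\varepsilon_k$ be the $H^2$ error of the $k$-th adjoint iterate. The main result (Theorems 3.4 and 5.1) assumes that $|p_0|^{-1-\theta}$ is integrable against functions in $V$ for some $\theta\in[0,1]$. It states that
$$\varepsilon_k\le Ck^{-1/2},\qquad \varepsilon_{k+1}\le C(\alpha+\varepsilon_k)^\theta\varepsilon_k,$$
with $C$ independent of $\alpha\ge0$ and of the initial guess. For $\theta=0$ the power is replaced by a modulus that tends to zero.

The hypothesis is related to the measure conditions used for error estimates in bang-bang control [3, 12]. It fails at a scalar switching surface, but it is natural for $m\ge2$, where zero sets typically have codimension at least two. It asks for no regularity of the zero set. For $m\ge2$ and the unit ball, local integrability of $1/|p_0|$ is necessary for residual and error to be comparable uniformly in $\alpha$ (Proposition 2.6).

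For the unit ball and $\tilde\Omega=\Omega$ we prove two further results. Under the same hypothesis, convergence is quadratic for almost every small $\alpha$. Under a transversality condition, and for every $m\ge1$, it is quadratic uniformly in small $\alpha\ge0$ (Theorem 4.3). For bounded $d$, this condition holds on an open dense set of targets in a Hölder space. In contrast, the neighborhood in [8, Theorem 3.4] has radius $O(\alpha^{1/2})$ whenever $p_0\not\equiv0$. All results concern the iteration in function space.

Sections 2 to 4 treat the case $\tilde\Omega=\Omega$, $B=I$, $b=0$. Section 5 returns to Problem 1.1, and Section 6 contains two examples.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_1$ for the $H^1$ norm. The space $V$ carries the inner product $\langle p,\varphi\rangle=(\Lambda^Tp,\Lambda^T\varphi)$, whose norm $\|\cdot\|_V$ is equivalent to the $H^2$ norm. Fix a smooth function $\rho\le1$ on $\mathbb R^n$ with $\Omega=\{\rho>0\}$ and $\nabla\rho\ne0$ on $\partial\Omega$. Since $H^2\hookrightarrow C^{0,1/2}$, there is $c_S\ge1$ with
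$$|\varphi(x)|\le c_S\,\rho(x)^{1/2}\|\varphi\|_V,\qquad\varphi\in V. \tag{1.2}$$
We put $\|g\|_*=\sup\{(g,\varphi):\|\varphi\|_V\le1\}$, so that $\|g\|_*\le c_S\|g\|_{L^1}$. Unless indicated otherwise, constants depend on the data but not on $\alpha$ or on the iterates. The threshold $\alpha_0>0$ may be decreased finitely many times.

## 2. Optimality System for a Special Case

**Problem 2.1.** Minimize $J(y,u)$ with $\tilde\Omega=\Omega$, subject to (1.1) and $|u(x)|\le1$ a.e.

For $a\ge0$ and $z\in\mathbb R^m$ let
$$\psi_a(z)=\max_{|v|\le1}\Big(z\cdot v-\frac a2|v|^2\Big),\qquad \pi_a(z)=\frac{z}{\max(a,|z|)},\qquad\pi_0(0)=0 .$$
The function $\psi_a$ is convex, and $\partial\psi_a(z)$ is the set of maximizers. This set contains $\pi_a(z)$, and it is a singleton unless $a=0$ and $z=0$.

**Theorem 2.2.** *For each $\alpha\ge0$, Problem 2.1 has a unique solution. It is characterized by $y_\alpha,p_\alpha\in V$ and*
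$$\Lambda y_\alpha=u_\alpha+d,\qquad\Lambda^Tp_\alpha=y_d-y_\alpha,\qquad u_\alpha\in\partial\psi_\alpha(p_\alpha)\ \text{ a.e.} \tag{2.1}$$
*Moreover, $\|p_\alpha-p_0\|_V^2\le C\alpha$.*

*Proof.* The reduced cost is continuous, and it is strictly convex because $\Lambda^{-1}$ is injective. The admissible set is convex and weakly compact. Hence there is a unique solution, characterized by $(\alpha u_\alpha-p_\alpha,v-u_\alpha)\ge0$ for all admissible $v$. The pointwise form of this inequality is the inclusion in (2.1). Adding the inequalities for $\alpha$ and $0$ gives
$$\|p_\alpha-p_0\|_V^2=-(u_\alpha-u_0,p_\alpha-p_0)\le\alpha(u_\alpha,u_0-u_\alpha)\le C\alpha.\qquad\square$$

Define the residual
$$F_\alpha(p)=p-\Lambda^{-T}\big(y_d-\Lambda^{-1}(\pi_\alpha(p)+d)\big),\qquad p\in V.$$
By (2.1),
$$\langle F_\alpha(p),\varphi\rangle=\langle p-p_\alpha,\varphi\rangle+(\pi_\alpha(p)-u_\alpha,\varphi). \tag{2.2}$$
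Monotonicity of $\partial\psi_\alpha$ yields
$$\langle F_\alpha(p),p-p_\alpha\rangle\ge\|p-p_\alpha\|_V^2,\qquad\|p-p_\alpha\|_V\le\|F_\alpha(p)\|_V. \tag{2.3}$$
If $\alpha>0$, or if $\alpha=0$ and $p_0\neq0$ a.e., then $u_\alpha=\pi_\alpha(p_\alpha)$ and $F_\alpha(p_\alpha)=0$.

For $a>0$ we use the following Newton derivative of $\pi_a$ and weight:
$$M_a(z)=\begin{cases}\dfrac1aI,&|z|\le a,\\[2mm]\dfrac1{|z|}\Big(I-\dfrac{z\otimes z}{|z|^2}\Big),&|z|>a,\end{cases}\qquad w_a(z)=\begin{cases}\dfrac1{a+|z|},&m\ge2,\\[2mm]\dfrac a{(a+|z|)^2},&m=1.\end{cases}$$
The matrix $M_a(z)$ is symmetric and nonnegative, and $w_a(z)\le1/(a+|z|)$ for all $m$.

**Lemma 2.3.** *Let $c\ge1$, $\alpha\ge0$, $\eta>0$, $a=\max(\alpha,\eta)$, and let $z,h\in\mathbb R^m$ with $|h|\le c\eta$. Put $R=\pi_\alpha(z+h)-\pi_\alpha(z)-M_a(z+h)h$. Then, with constants depending only on $c$,*
$$\eta|M_a(z+h)|+|\pi_a(z+h)-\pi_a(z)|+|\pi_\alpha(z+h)-\pi_a(z)|\le C\eta\,w_a(z), \tag{2.4}$$
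$$|R|\le\frac{C\eta^2}{(a+|z|)^2}+\frac{C\eta}{a+|z|}\,\chi_{\{0<||z|-\alpha|\le c\eta\}}\le\frac{C'\eta a}{(a+|z|)^2}. \tag{2.5}$$

*Proof.* We have $|M_a|\le4w_a$. For $s\in[0,1]$, the numbers $a+|z+sh|$ and $a+|z|$ differ by a factor of at most $1+c$. This bounds the first two terms in (2.4).

The difference $\pi_\alpha-\pi_a$ is zero if $\alpha\ge\eta$. Otherwise $a=\eta$, and the difference is bounded by $1$ and supported in $\{|z|\le a\}$, where $\eta w_a\ge1/4$. Thus $|\pi_\alpha-\pi_a|\le4\eta w_a$, and (2.4) follows.

By (2.4), $|R|\le C\eta/(a+|z|)$. This proves the first inequality in (2.5) if $0<||z|-\alpha|\le c\eta$ or if $a+|z|\le8c\eta$. Suppose that neither holds.

- If $|z|\le\alpha$, then $a=\alpha>4c\eta$. Either $|z+h|\le\alpha$ and $R=0$, or $|z+h|>a$ and necessarily $|z|=\alpha$.
- If $|z|>\alpha$, then $|z|>\alpha+c\eta\ge a$. Hence $|z|>4c\eta$ and $|z+h|>a$.

So either $R=0$, or $|z|\ge\max(a,4|h|)$ and $|z+h|>a$. In the latter case
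$$R=\pi_0(z+h)-\pi_0(z)-D\pi_0(z+h)h,$$
and Taylor's formula gives $|R|\le C|h|^2/|z|^2$.

The second inequality in (2.5) holds because $\eta\le a$, and because $|z|\le(1+c)a$ where the characteristic function is nonzero. $\square$

For $\theta\in[0,1]$ we introduce the condition
$$p_0\ne0\ \text{ a.e.,}\qquad\int_\Omega\frac{|\varphi|}{|p_0|^{1+\theta}}\,dx\le C\|\varphi\|_V\quad\text{for all }\varphi\in V. \tag{$H_\theta$}$$
By (1.2), it is sufficient that $\rho^{1/2}|p_0|^{-1-\theta}\in L^1(\Omega)$. Since $p_0$ is bounded, $(H_\theta)$ implies $(H_0)$. Under $(H_0)$ define
$$\omega(t)=\sup_{\|\varphi\|_V\le1}\int_\Omega\frac{|\varphi|}{|p_0|}\,\frac t{t+|p_0|}\,dx,\qquad t\ge0.$$
This function is nondecreasing, and $\omega(Lt)\le L\omega(t)$ for $L\ge1$. Under $(H_\theta)$ we have $\omega(t)\le Ct^\theta$.

**Lemma 2.4.** *Assume $(H_0)$. Then $\omega(t)\to0$ as $t\to0$, and*
$$|p_0|\le|p_\alpha|+C\alpha\quad\text{in }\Omega,\qquad\alpha\ge0, \tag{2.6}$$
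$$\|p_{\alpha'}-p_\alpha\|_V\le C\,\omega(\alpha')\,(\alpha'-\alpha),\qquad0\le\alpha<\alpha'. \tag{2.7}$$

*Proof.* The map $\varphi\mapsto\varphi/|p_0|$ is linear and bounded from $V$ to $L^1$. The image of the unit ball is therefore weakly compact, hence uniformly integrable by the Dunford–Pettis theorem. Consequently
$$\omega(t)\le C\sqrt t+\sup_{\|\varphi\|_V\le1}\int_{\{|p_0|\le\sqrt t\}}\frac{|\varphi|}{|p_0|}\,dx\to0 .$$

By (2.4), $|\pi_\alpha(z)-\pi_0(z)|\le C\alpha/|z|$. Using (2.3), $F_0(p_0)=0$ and $(H_0)$, we get
$$\|p_\alpha-p_0\|_V\le\|F_\alpha(p_0)\|_V=\|\pi_\alpha(p_0)-\pi_0(p_0)\|_*\le C\alpha .$$
This implies (2.6).

In the same way, $\|p_{\alpha'}-p_\alpha\|_V\le\|\pi_\alpha(p_{\alpha'})-\pi_{\alpha'}(p_{\alpha'})\|_*$. The function inside this norm is bounded by $(\alpha'-\alpha)/\alpha'$, and it vanishes unless $|p_{\alpha'}|<\alpha'$. On that set (2.6) gives $|p_0|\le C\alpha'$, so that
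$$\frac1{\alpha'}\le\frac{C}{|p_0|}\,\frac{\alpha'}{\alpha'+|p_0|}.$$
This proves (2.7). $\square$

Thus $p_\alpha$ moves more slowly than the threshold $\alpha$ that defines the active set. This forces a quantitative form of strict complementarity for almost every small $\alpha$.

**Corollary 2.5.** *Assume $(H_0)$. There is $\alpha_0>0$ such that for almost every $\alpha\in(0,\alpha_0)$,*
$$\operatorname{meas}\{x:\ ||p_\alpha(x)|-\alpha|\le t\}\le C(\alpha)\,t\qquad\text{for all }t>0.$$

*Proof.* By (2.7) we can choose $\alpha_0$ so that, for every $x$, the continuous function $g_x(\alpha)=\alpha-|p_\alpha(x)|$ has difference quotients at least $1/2$ on $[0,\alpha_0]$. Note that $g_x(0)\le0$. On $E=\{x:g_x(\alpha_0)\ge0\}$ let $s(x)$ be the unique zero of $g_x$. It depends continuously on $x$.

Let $0<2t<\alpha_0-\alpha$. If $|g_x(\alpha)|\le t$, then $x\in E$ and $|s(x)-\alpha|\le2t$. The claim follows for small $t$ at every $\alpha$ where the monotone function $\sigma\mapsto\operatorname{meas}\{x\in E:s(x)\le\sigma\}$ has a finite derivative. For the remaining $t$ it holds because $\Omega$ is bounded. $\square$

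We shall see that $(H_0)$ makes residual and error comparable, uniformly in $\alpha$. Away from the boundary the converse holds as well.

**Proposition 2.6.** *Let $m\ge2$. Suppose that $\|F_\alpha(p)\|_V\le L\|p-p_\alpha\|_V$ for all $p\in V$ and all small $\alpha>0$, with $L$ independent of $\alpha$. Then $1/|p_0|\in L^1_{\rm loc}(\Omega)$.*

*Proof.* By (2.2), for $t>0$ and $\varphi\in V$,
$$t^{-1}\big(\pi_\alpha(p_\alpha+t\varphi)-\pi_\alpha(p_\alpha),\varphi\big)\le L\|\varphi\|_V^2 .$$
The integrand is nonnegative. Its limit as $t\downarrow0$ is at least $|\varphi^\perp|^2/\max(\alpha,|p_\alpha|)$, where $\varphi^\perp$ is the component of $\varphi$ orthogonal to $p_\alpha$.

Let $\iota_1,\dots,\iota_m$ be the unit vectors of $\mathbb R^m$, and let $\zeta\in C_c^\infty(\Omega)$. Taking $\varphi=\zeta\iota_j$, summing over $j$ and using Fatou's lemma, we find
$$(m-1)\int_\Omega\frac{\zeta^2}{\max(\alpha,|p_\alpha|)}\,dx\le C(\zeta)L.$$
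Since $p_\alpha\to p_0$ uniformly by Theorem 2.2, a second application of Fatou's lemma completes the proof. $\square$

## 3. Semismooth Newton Algorithm

Given $p\in V$ with $F_\alpha(p)\ne0$, set
$$\tau=\|F_\alpha(p)\|_V,\qquad\eta(x)=\tau\rho(x)^{1/2},\qquad a(x)=\max(\alpha,\eta(x)). \tag{3.1}$$
The Newton point $N_\alpha(p)=p^+$ is defined by the linear system
$$\begin{cases}\Lambda y^+=\pi_\alpha(p)+M_a(p)(p^+-p)+d,& y^+|_{\partial\Omega}=0,\\ \Lambda^Tp^+=y_d-y^+,& p^+|_{\partial\Omega}=0.\end{cases} \tag{3.2}$$
If $F_\alpha(p)=0$, then $p=p_\alpha$, and we put $N_\alpha(p)=p$. When $\tau\le\alpha$ we have $a=\alpha$. In that case (3.2) is the step of [8] with the multiplier $\beta$ reset to $\max(\alpha,|p|)$.

**Algorithm 1.**

1. Choose $p^0\in V$. Set $q^0=p^0$ and $k=0$.
2. Compute $N_\alpha(p^k)$ from (3.1) and (3.2).
3. Set $q^{k+1}=q^k-\frac1{k+1}F_\alpha(q^k)$.
4. Let $p^{k+1}$ be whichever of $N_\alpha(p^k)$ and $q^{k+1}$ has the smaller residual norm $\|F_\alpha(\cdot)\|_V$.
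5. Increase $k$ by one and return to step 2.

Each iteration requires one system (3.2) and a fixed number of solves with $\Lambda$ and $\Lambda^T$. For the analysis we write
$$e=p-p_\alpha,\qquad R=\pi_\alpha(p)-\pi_\alpha(p_\alpha)-M_a(p)e .$$
By (1.2) and (2.3), $|e|\le c_S\eta$. Hence Lemma 2.3 applies at every point of $\Omega$, with $z=p_\alpha(x)$ and $h=e(x)$, however large the error is.

**Lemma 3.1.** *System (3.2) is uniquely solvable. If $u_\alpha=\pi_\alpha(p_\alpha)$, then $\|N_\alpha(p)-p_\alpha\|_V\le\|R\|_*$.*

*Proof.* Since $|M_a(p)|\le1/\eta$, multiplication by $M_a(p)$ is bounded from $V$ to $L^\infty$ by (1.2). Eliminating $y^+$ turns (3.2) into
$$\langle p^+-p,\varphi\rangle+(M_a(p)(p^+-p),\varphi)=-\langle F_\alpha(p),\varphi\rangle,\qquad\varphi\in V. \tag{3.3}$$
As $M_a(p)\ge0$, the Lax–Milgram lemma applies. By (2.2), $e^+=p^+-p_\alpha$ satisfies
$$\langle e^+,\varphi\rangle+(M_a(p)e^+,\varphi)=-(R,\varphi).$$
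Take $\varphi=e^+$. $\square$

**Lemma 3.2.** *Assume $(H_0)$. There are constants $L$ and $C$ such that for all $\alpha\ge0$ and $p\in V$,*
$$\|F_\alpha(p)\|_V\le L\|p-p_\alpha\|_V, \tag{3.4}$$
$$\|N_\alpha(p)-p_\alpha\|_V\le C\,\omega(\alpha+\|p-p_\alpha\|_V)\,\|p-p_\alpha\|_V. \tag{3.5}$$

*Proof.* We may assume $e\ne0$. Apply (2.4) with $\|e\|_V\rho^{1/2}$ in place of $\eta$, and then (2.6). This gives
$$|\pi_\alpha(p)-u_\alpha|\le\frac{C\|e\|_V}{\alpha+|p_\alpha|}\le\frac{C\|e\|_V}{|p_0|}. \tag{3.6}$$
Now (2.2) and $(H_0)$ yield (3.4).

By (2.6), $a+|p_0|\le C(a+|p_\alpha|)$. Since $a\le\alpha+\tau$, estimate (2.5) implies
$$|R|\le\frac{C\tau a}{(a+|p_0|)^2}\le\frac{C\tau}{|p_0|}\,\frac{\alpha+\tau}{\alpha+\tau+|p_0|}.$$
Hence $\|R\|_*\le C\tau\,\omega(\alpha+\tau)$. Lemma 3.1 and $\tau\le L\|e\|_V$ give (3.5). $\square$

From now on $\varepsilon_k=\|p^k-p_\alpha\|_V$.

**Lemma 3.3.** *There is a constant $D$, independent of $\alpha$ and $p^0$, with the following property. If (3.4) holds for a given $\alpha$ and all $p\in V$, then for $k\ge1$*
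$$\varepsilon_k\le LD\,k^{-1/2},\qquad\varepsilon_{k+1}\le L\|N_\alpha(p^k)-p_\alpha\|_V .$$

*Proof.* Let $D$ be the diameter in $V$ of the convex set
$$\mathcal C=\{\Lambda^{-T}(y_d-\Lambda^{-1}(u+d)):u\text{ admissible}\}.$$
It contains $p_\alpha$, and it contains $q-F_\alpha(q)$ for every $q\in V$. Therefore $q^k\in\mathcal C$ and $\|F_\alpha(q^k)\|_V\le D$ for $k\ge1$. By (2.3), the numbers $s_k=\|q^k-p_\alpha\|_V^2$ satisfy
$$s_1\le D^2,\qquad s_{k+1}\le\frac{k-1}{k+1}\,s_k+\frac{D^2}{(k+1)^2}.$$
Induction gives $s_k\le D^2/k$. Finally, (2.3), step 4 and (3.4) show that for $k\ge0$
$$\varepsilon_{k+1}\le\|F_\alpha(p^{k+1})\|_V\le L\min\big(s_{k+1}^{1/2},\|N_\alpha(p^k)-p_\alpha\|_V\big).\qquad\square$$

**Theorem 3.4** (Uniform convergence of Algorithm 1). *Let $p^0\in V$ be arbitrary. The constants $C$, $k_0$ and $\alpha_0>0$ below depend neither on $\alpha$ nor on $p^0$.*

(i) *For every $\alpha>0$, $\varepsilon_k\to0$ superlinearly.*

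(ii) *If $(H_0)$ holds, then for all $\alpha\ge0$ and $k\ge1$,*
$$\varepsilon_k\le Ck^{-1/2},\qquad\varepsilon_{k+1}\le C\,\omega(\alpha+\varepsilon_k)\,\varepsilon_k .$$
*In particular, convergence is superlinear also for $\alpha=0$, and $\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k\ge k_0$ and $\alpha\in[0,\alpha_0]$.*

(iii) *If $(H_\theta)$ holds with $0<\theta\le1$, then $\varepsilon_{k+1}\le C(\alpha+\varepsilon_k)^\theta\varepsilon_k$ for $k\ge1$. For $\alpha\in[0,\alpha_0]$ and $0<\delta<1/4$, the accuracy $\varepsilon_k\le\delta$ is reached after at most*
$$k_0+C\log\log\frac1\delta+C\,\frac{\log(1/\delta)}{\log(1/\alpha)}$$
*iterations. The last term is absent for $\alpha=0$.*

(iv) *If $(H_0)$ holds, then for almost every $\alpha\in(0,\alpha_0)$ we have $\varepsilon_{k+1}\le C(\alpha)\varepsilon_k^2$ for $k\ge1$.*

*Proof.* (i) The map $\pi_\alpha$ is Lipschitz with constant $1/\alpha$, so (3.4) holds with $L=1+C/\alpha$. By (2.5),
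$$\|R\|_{L^1}\le\frac{C\tau^2}{\alpha^2}+\frac{C\tau}\alpha\operatorname{meas}\{0<||p_\alpha|-\alpha|\le c_S\tau\}. \tag{3.7}$$
These sets decrease to the empty set as $\tau\downarrow0$. Hence $\|R\|_*=o(\|e\|_V)$, and Lemmas 3.1 and 3.3 prove the claim.

(ii) The two estimates follow from Lemmas 3.2 and 3.3. By Lemma 2.4, we can choose $\alpha_0$ and $k_0$ with $C\omega(\alpha_0+Ck_0^{-1/2})\le1/2$.

(iii) The recursion follows from $\omega(t)\le Ct^\theta$. After adjusting $\alpha_0\le1/2$ and $k_0$, we have for $k\ge k_0$
$$\varepsilon_k\le\tfrac12,\qquad\varepsilon_{k+1}\le\max(\alpha,\varepsilon_k)^{\theta/2}\varepsilon_k .$$
While $\varepsilon_k\ge\max(\alpha,\delta)$, each step multiplies $\log(1/\varepsilon_k)$ by at least $1+\theta/2$. Once $\varepsilon_k<\alpha$, each step multiplies the error by at most $\alpha^{\theta/2}$. Counting the steps of the two phases gives the bound.

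(iv) Insert Corollary 2.5 into (3.7), and use Lemmas 3.1 and 3.3. $\square$

*Remark 3.1.* Part (i) is the analogue for Algorithm 1 of the results in [8, 10]. It is included to show that nothing is lost when $(H_0)$ fails. The passage from a measure bound to a higher order, used in (iv), goes back to [9]. Here the measure bound is proved from $(H_0)$ instead of being assumed.

*Remark 3.2.* Under $(H_0)$, estimate (3.6) transfers the rates to the controls $\pi_\alpha(p^k)$ in $L^1_{\rm loc}$. Moreover $|M_a(p)|\le C/|p_0|$ by (2.4) and (2.6). Hence the symmetric form in (3.3) has a condition number on $V$ that is bounded independently of $\alpha$ and $p$.

## 4. Quadratic Convergence for Regular Zero Sets

Section 3 estimates $R$ by its modulus. When the zero set of $p_0$ is regular, cancellation in $R$ gives order two uniformly in $\alpha$. This holds for every $m\ge1$, and the zero set may reach the boundary.

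We use two standard facts. First, $\Lambda^{-1}$ and $\Lambda^{-T}$ are bounded from $W^{k,s}$ to $W^{k+2,s}$ for $k\ge0$ and $2\le s<\infty$, and from $C^{1,\gamma}$ to $C^{3,\gamma}$ for $0<\gamma<1$, see [1]. Second, the map $\varphi\mapsto\tilde\varphi=\varphi/\rho$ is bounded from $V$ to $H^1$, and from $V\cap C^{k+1}(\bar\Omega)$ to $C^k(\bar\Omega)$. Indeed, in normal coordinates near $\partial\Omega$,
$$\frac{\varphi(x',t)}t=\int_0^1(\partial_t\varphi)(x',st)\,ds,$$
and the dilation $t\mapsto st$ increases $H^1$ norms by a factor of at most $s^{-1/2}$.

The assumption of this section is the following.

**(T)** *The function $\tilde p_0=p_0/\rho$ belongs to $C^2(\bar\Omega)^m$, and $0$ is a regular value of $\tilde p_0|_\Omega$ and of $\tilde p_0|_{\partial\Omega}$.*

Under (T), the set $Z=\{x\in\bar\Omega:\tilde p_0(x)=0\}$ is a compact null set, so $u_0=\pi_0(p_0)$. The difference $p_\alpha-p_0=-\Lambda^{-T}\Lambda^{-1}(u_\alpha-u_0)$ is bounded in $W^{4,s}$ for $s>n$, and it tends to zero in $V$. By compactness it tends to zero in $C^3(\bar\Omega)$. Therefore $\tilde p_\alpha\to\tilde p_0$ in $C^2(\bar\Omega)$. We extend these functions to $\mathbb R^n$ by a bounded linear extension operator for $C^2$.

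We now construct coordinates near $x_0\in Z$. Put $r=1$ if $x_0\in\Omega$, and $r=\rho$ if $x_0\in\partial\Omega$. By (T), we can complete $p_0/r$ to a coordinate system near $x_0$ by $n-m$ smooth functions $\xi$, with $\xi_1=\rho$ in the boundary case. On a small ball around $x_0$, and for $\alpha\le\alpha_0$, the maps
$$x\mapsto(z,\xi)=(p_\alpha/r,\xi)$$
are diffeomorphisms. They and their inverses are bounded in $C^2$ uniformly in $\alpha$. Balls with center in $\Omega$ are chosen with closure in $\Omega$, so that $r$ is comparable to $\rho$ in both cases.

The vector fields $X_j=\partial/\partial z_j$, $j=1,\dots,m$, are uniformly bounded in $C^1$ and satisfy
$$X_jp_\alpha=r\iota_j,\qquad X_jr=0,\qquad|X_j\rho|\le C\rho. \tag{4.1}$$
On boundary balls $X_j\rho=0$, so the $X_j$ are tangential to $\partial\Omega$.

Cover $Z$ by finitely many such balls $U_i$. Choose nonnegative $\zeta_i\in C_c^\infty(U_i)$ whose sum is at most $1$ and equals $1$ near $Z$. Put $\zeta_0=1-\sum_{i\ge1}\zeta_i$. After decreasing $\alpha_0$, there is $c_0>0$ with
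$$|p_\alpha|\ge c_0\rho\quad\text{on }\Omega\cap\operatorname{supp}\zeta_0,\qquad0\le\alpha\le\alpha_0. \tag{4.2}$$

**Lemma 4.1.** *Assume (T). Let $\alpha\in[0,\alpha_0]$, $\tau>0$, $a=\max(\alpha,\tau\rho^{1/2})$ and $w=w_a(p_\alpha)$. Then, with $C$ independent of $\alpha$ and $\tau$,*
$$\int_\Omega\rho^{1/2}w\le C,\qquad\int_\Omega\rho w|v|^2\le C\|v\|_1^2\ \ (v\in H^1),\qquad\int_\Omega w|v|^2\le C\|v\|_1^2\ \ (v\in H_0^1).$$

*Proof.* For compactly supported $g\in W^{1,1}(\mathbb R^m)$ and every $\sigma>0$,
$$\int w_\sigma(z)|g(z)|\,dz\le\int|\nabla g|\,dz. \tag{4.3}$$
For $m=1$ this follows from $\int w_\sigma=2$ and $\sup|g|\le\frac12\int|g'|$. For $m\ge2$ it follows from Hardy's inequality $(m-1)\int|g|/|z|\le\int|\nabla g|$.

On $U_i\cap\Omega$, the function $a$ is comparable to $a'=\max(\alpha,\tau r^{1/2})$. Hence
$$\rho w\le Cr\,w_{a'}(rz)=C\,w_{a'/r}(z),$$
and $a'/r$ depends on $\xi$ only. Let $0\le h\in W^{1,1}_{\rm loc}(\Omega)$. We apply (4.3) to $\zeta_ih$ for fixed $\xi$ and integrate over $\xi$. This gives
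$$\int_\Omega\zeta_i\rho wh\le C\int_{U_i\cap\Omega}\Big(h+\sum_j|X_jh|\Big).$$
On the support of $\zeta_0$ we have $\rho w\le1/c_0$ by (4.2).

Now choose in turn $h=\rho^{-1/2}$, $h=|v|^2$ and $h=|v|^2/\rho$, and use (4.1). In the last case we also use Hardy's inequality $\|v/\rho\|\le C\|v\|_1$ on $H_0^1$. $\square$

**Lemma 4.2.** *Assume (T). For $\alpha\in[0,\alpha_0]$ and all $p\in V$, estimate (3.4) holds with $L$ independent of $\alpha$. If $p\ne p_\alpha$, then $\|R\|_*\le C\tau^2$.*

*Proof.* Use (2.4) and Lemma 4.1 with $\|e\|_V$ in place of $\tau$. We obtain
$$\|\pi_\alpha(p)-u_\alpha\|_{L^1}\le C\|e\|_V, \tag{4.4}$$
and (3.4) follows from (2.2).

Now let $\tau,\eta,a$ be as in (3.1), let $w=w_a(p_\alpha)$, and let $\|\varphi\|_V\le1$. We estimate $(R,\zeta_i\varphi)$ for each $i$.

*Step 1: near $Z$.* Let $\zeta=\zeta_i$ with $i\ge1$. Define
$$H=\psi_\alpha(p)-\psi_\alpha(p_\alpha)-\pi_a(p)\cdot e,\qquad G=\pi_\alpha(p)-\pi_a(p)-M_a(p)e .$$
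The Sobolev chain rule gives, almost everywhere,
$$X_j[\psi_\alpha(p)]=\pi_\alpha(p)\cdot X_jp,\qquad X_j[\pi_a(p)]=M_a(p)X_jp-\chi_{\{|p|\le a\}}\frac p{a^2}X_ja .$$
These formulas hold also on $\{p=0\}$, where $\nabla p=0$ a.e., and on $\{|p|=a\}$, where $\nabla|p|=\nabla a$ a.e. Since $X_jp=r\iota_j+X_je$ and $M_a$ is symmetric, we obtain the key identity
$$X_jH=rR_j+G\cdot X_je+g_j,\qquad g_j=\chi_{\{|p|\le a\}}\frac{p\cdot e}{a^2}X_ja. \tag{4.5}$$

We have $H=\int_0^1(\pi_\alpha(p_\alpha+se)-\pi_a(p))\cdot e\,ds$, and $|X_ja|\le C\eta$ by (4.1). Thus (2.4) implies
$$|H|+|g_j|\le C\eta w|e|,\qquad|G|\le C\eta w .$$
Multiply (4.5) by $\zeta\varphi_j/r$ and integrate by parts, using $X_jr=0$:
$$(R,\zeta\varphi)=-\sum_j\int_{U_i\cap\Omega}\frac1r\Big[H\operatorname{div}(\zeta\varphi_jX_j)+\zeta\varphi_j(G\cdot X_je+g_j)\Big].$$
On a boundary ball this is justified by inserting a cutoff that depends only on $\rho$ and vanishes near $\partial\Omega$. Such a cutoff is annihilated by $X_j$. It can be removed by dominated convergence, since $R$ is bounded and the majorant below is integrable.

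With $\tilde e=e/\rho$ and $\tilde\varphi=\varphi/\rho$ we find
$$|(R,\zeta\varphi)|\le C\tau\sum_j\int_\Omega\rho^{1/2}w\Big[|\tilde e|\big(|\zeta X_j\varphi|+|\varphi|\big)+|\tilde\varphi|\,|\zeta X_je|\Big].$$
Because $X_j$ is tangential at the boundary, $\zeta X_j$ maps $V$ boundedly into $H_0^1$. So each term has the form $\int\rho^{1/2}w|v_1||v_2|$ with $v_1\in H^1$ and $v_2\in H_0^1$. By Lemma 4.1,
$$\int\rho^{1/2}w|v_1||v_2|\le\Big(\int\rho w|v_1|^2\Big)^{1/2}\Big(\int w|v_2|^2\Big)^{1/2}\le C\|v_1\|_1\|v_2\|_1 .$$
Hence $|(R,\zeta\varphi)|\le C\tau\|e\|_V\le C\tau^2$.

*Step 2: away from $Z$.* By (1.2), (2.5) and (4.2),
$$\zeta_0|R||\varphi|\le C\tau^2\rho^{-1/2}+C\tau\chi_E,\qquad E=\{x\in\Omega\cap\operatorname{supp}\zeta_0:\ ||p_\alpha|-\alpha|\le c_S\tau\}.$$
Since $\rho^{-1/2}$ is integrable, it remains to show that $\operatorname{meas}E\le C\tau$.

Consider a collar of $\partial\Omega$ formed by inward normal segments of a small fixed length. The functions $\tilde p_\alpha$ are uniformly bounded in $C^1$. So on every segment that meets $\operatorname{supp}\zeta_0$ we have $|\tilde p_\alpha|\ge c_0/2$ and
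$$\partial_t|p_\alpha|=|\tilde p_\alpha|\,\partial_t\rho+\rho\,\partial_t|\tilde p_\alpha|\ge c_1>0 .$$
Each segment therefore meets $E$ in a set of length at most $2c_S\tau/c_1$.

On $E$ we have $c_0\rho\le\alpha_0+c_S\tau$. Hence $E$ lies in the collar if $\alpha_0$ is small and $\tau\le\tau_0$, for a fixed small $\tau_0$. This proves the bound for $\tau\le\tau_0$. For $\tau>\tau_0$ it is trivial. $\square$

**Theorem 4.3** (Uniform quadratic convergence). *Assume (T). There are $\alpha_0>0$, $C$ and $k_0$ such that for all $\alpha\in[0,\alpha_0]$,*
$$\|N_\alpha(p)-p_\alpha\|_V\le C\|p-p_\alpha\|_V^2\qquad\text{for all }p\in V.$$
*For these $\alpha$ and every $p^0\in V$, Algorithm 1 satisfies, for $k\ge1$ and $j\ge0$,*
$$\varepsilon_{k+1}\le C\varepsilon_k^2,\qquad\varepsilon_{k_0+j}\le2^{-2^j},\qquad\|\pi_\alpha(p^k)-u_\alpha\|_{L^1}\le C\varepsilon_k .$$

*Proof.* The two quadratic estimates follow from Lemmas 3.1, 4.2 and 3.3. We may assume $C\ge1$. Choose $k_0$ with $CLDk_0^{-1/2}\le1/2$. Then $C\varepsilon_{k_0+j}\le2^{-2^j}$ by induction. The last estimate is (4.4). $\square$

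**Proposition 4.4.** *Let $d\in L^\infty(\Omega)^m$ and $0<\gamma<1$. Let $Y$ be the closure of $C^\infty(\bar\Omega)^m$ in $C^{1,\gamma}(\bar\Omega)^m$. Then the targets $y_d\in Y$ for which (T) holds form an open and dense subset of $Y$.*

*Proof.* For large $s$, the space $W^{2,s}$ is compactly embedded in $Y$. So $\Lambda^{-1}$ maps bounded subsets of $L^\infty$ into compact subsets of $Y$. In particular, $y_d\in Y$ implies $\Lambda^Tp_0\in Y$ and $\tilde p_0\in C^2(\bar\Omega)$.

*Openness.* The state $y_0$ is the $L^2$ projection of $y_d$ onto the convex set of reachable states, and this set is compact in $Y$. Hence $y_d\mapsto y_0$ is continuous in $Y$, and $y_d\mapsto\tilde p_0$ is continuous into $C^2(\bar\Omega)$. The regular value conditions in (T) are stable under $C^1$ perturbations.

*Density.* By (2.1), any $p\in V$ with $p\ne0$ a.e. is the adjoint state for $\alpha=0$ and the target
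$$\mathcal Y(p)=\Lambda^Tp+\Lambda^{-1}(\pi_0(p)+d). \tag{4.6}$$
Let $y_d\in Y$. Fields of unit length are weakly dense in the admissible set, and each of them is an a.e. limit of polynomial maps. Thus there are nonzero polynomial maps $v_j$ with $\pi_0(v_j)\rightharpoonup u_0$ in $L^2$.

Choose $\delta_j>0$ such that $\delta_j\|\rho v_j\|_{C^4(\bar\Omega)}\to0$ and $P_j=p_0+\delta_j\rho v_j\ne0$ a.e. The second requirement excludes only countably many values of $\delta_j$, because the zero sets for different values are disjoint up to null sets.

On $\{p_0=0\}$ we have $\pi_0(P_j)=\pi_0(v_j)$. Elsewhere $\pi_0(P_j)\to u_0$ a.e. Hence $\pi_0(P_j)\rightharpoonup u_0$, and $\mathcal Y(P_j)\to y_d$ in $Y$. We may therefore assume that $p_0\ne0$ a.e.

Take smooth $f_j\to\Lambda^Tp_0$ in $Y$. By Sard's theorem there are $c_j\to0$ in $\mathbb R^m$ that are regular values of $(\Lambda^{-T}f_j)/\rho$ both on $\Omega$ and on $\partial\Omega$. Then $Q_j=\Lambda^{-T}f_j-\rho c_j$ satisfies (T). Moreover $\Lambda^TQ_j\to\Lambda^Tp_0$ in $Y$ and $\pi_0(Q_j)\to\pi_0(p_0)$ a.e. Thus $\mathcal Y(Q_j)\to y_d$ in $Y$. $\square$

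## 5. Generalization

### 5.1. A control domain $\tilde\Omega\subset\Omega$

We multiply $u_\alpha$, $\pi_\alpha(p)$, $M_a(p)$ and $R$ by $\chi_{\tilde\Omega}$. In $(H_\theta)$, in the definition of $\omega$, and in the sets of Corollary 2.5 and (3.7), we replace $\Omega$ by $\tilde\Omega$. Sections 2 and 3 never differentiate these quantities with respect to $x$, so their proofs are unchanged.

If $\tilde\Omega$ has compact closure in $\Omega$, then $(H_\theta)$ says exactly that $|p_0|^{-1-\theta}\in L^1(\tilde\Omega)$. For such $\tilde\Omega$, the unit ball and $m\ge2$, Lemma 3.2 and Proposition 2.6 show that $(H_0)$ is equivalent to the validity of (3.4) uniformly in small $\alpha>0$.

### 5.2. A general matrix $B$ and vector $b$

Let $K=\{v:|Bv-b|\le1\}$. Define $\psi_a$ by maximizing over $K$, and let $\pi_a(z)$ be the maximizer, with $\pi_0(0)\in K$ arbitrary. For $a>0$, $\pi_a(z)$ is the projection of $z/a$ onto $K$. It is obtained from the scalar equation studied in [8, Section 4.3].

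Put $M_a(z)=I/a$ for $z\in aK$, and $M_a(z)=D\pi_a(z)$ otherwise. The proof below shows that this derivative exists. As the Hessian of $\psi_a$, it is symmetric and nonnegative.

**Theorem 5.1.** *With these definitions and the changes in Section 5.1, parts (i)–(iii) of Theorem 3.4 hold for Problem 1.1.*

*Proof.* Apart from convexity and compactness of $K$, the proofs of these parts use only Lemma 2.3. We verify that lemma with $w_a(z)=1/(a+|z|)$, with $\operatorname{dist}(z,\alpha\partial K)$ in place of $||z|-\alpha|$, and with constants that also depend on $K$.

Consider the cone $\Gamma=\{(z,a)\ne0:\ a\ge0,\ z\notin\operatorname{int}(aK)\}$. On $\Gamma$, the point $v=\pi_a(z)$ and its multiplier $\lambda\ge0$ depend continuously on $(z,a)$ and solve
$$av+\lambda\nu=z,\qquad\tfrac12|Bv-b|^2=\tfrac12,\qquad\text{where }\nu=B^T(Bv-b)\ne0 .$$
Since $(a,\lambda)\ne(0,0)$, the Jacobian with respect to $(v,\lambda)$,
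$$\begin{pmatrix}aI+\lambda B^TB&\nu\\\nu^T&0\end{pmatrix},$$
is invertible. The implicit function theorem and a partition of unity on the unit sphere give a smooth map $\Pi$ on $\mathbb R^{m+1}\setminus\{0\}$, homogeneous of degree zero, with $\Pi(z,a)=\pi_a(z)$ on $\Gamma$. In particular $|D^j\Pi|\le C(a+|z|)^{-j}$ for $a\ge0$ and $j=1,2$.

For $a>0$ and $z\in aK$ we have $\pi_a(z)=z/a$ and $|z|\le Ca$. Hence $(z,a)\mapsto\pi_a(z)$ is bounded, and away from the origin it has local Lipschitz constant at most $C/(a+|z|)$.

Now take $\alpha,\eta,a,z,h$ as in Lemma 2.3, and fix a large constant $\kappa$. If $a+|z|\le\kappa\eta$, then (2.4) and (2.5) follow from the boundedness of $K$ and $|M_a|\le1/a$.

Let $a+|z|>\kappa\eta$. Since $a-\alpha\le\eta$, all points $(z+sh,\sigma)$ with $s\in[0,1]$ and $\sigma\in[\alpha,a]$ have norm comparable to $a+|z|$. This gives (2.4), and with it $|R|\le C\eta/(a+|z|)$. If $a>\alpha$, then $|z|>(\kappa-1)a$, so $z$ and $z+h$ lie outside $aK\cup\alpha K$. Consequently one of the following cases occurs.

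- We have $a=\alpha$ and $z,z+h\in\alpha K$. Then $R=0$.
- We have $z+h\notin aK\cup\alpha K$ and $(z,\alpha)\in\Gamma$. Then $R=\Pi(z+h,\alpha)-\Pi(z,\alpha)-D_z\Pi(z+h,a)h$, so $|R|\le C\eta^2/(a+|z|)^2$.
- We have $0<\operatorname{dist}(z,\alpha\partial K)\le|h|$. Then $|z|\le Ca$.

In each case (2.5) holds. $\square$

## 6. Examples

**Example 6.1** (A Cantor set of degenerate zeros). Let $\Omega$ be the unit disc, $m=2$, $\Lambda=-\Delta$, $d=0$ and $\rho=1-|x|^2$. Let $S$ be the middle-third Cantor set in $[-\frac12,\frac12]$. On each gap $(s_1,s_2)$ of $S$ put
$$g(t)=\frac{(t-s_1)^3(s_2-t)^3}{(s_2-s_1)^3}.$$
Put $g=0$ on $S$, and $g(t)=(|t|-\frac12)^3$ for $|t|>\frac12$. Then $g\in C^2$, and $g$ is comparable to $\operatorname{dist}(\cdot,S)^3$.

Define $p_0=\rho\,(x_1,g(x_2))$ and $y_d=\mathcal Y(p_0)$ by (4.6). The zero set of $p_0$ in $\Omega$ is $\{0\}\times S$, and $Dp_0$ has rank one at each of its points. So transversality fails at every zero. For $\theta=1/10$, however,
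$$\int_\Omega|\tilde p_0|^{-1-\theta}dx\le C\int_{-1}^1g^{-\theta}dt\le C+C\sum_k2^k3^{-k(1-3\theta)}<\infty .$$
Near $\partial\Omega$ we have $|p_0|\ge c\rho$, and $\rho^{-1/2-\theta}$ is integrable. Thus $(H_{1/10})$ holds, and all parts of Theorem 3.4 apply.

**Example 6.2** (The radius of the original algorithm). The algorithm of [8] carries an independent variable $\beta$, whose exact value is $\beta_\alpha=\max(\alpha,|p_\alpha|)$. Its convergence theorem assumes $\beta^k\ge\alpha$ and
$$\|\beta^k-\beta_\alpha\|_{L^4}+\|p^k-p_\alpha\|_{L^\infty}\le\epsilon .$$
We show that $\epsilon$ must be $O(\alpha^{1/2})$ as $\alpha\to0$ in every instance of Problem 2.1 with $p_0\not\equiv0$.

After elimination of $y^{k+1}$ and $\beta^{k+1}$, the Newton system [8, (3.5)] has the quadratic form
$$Q(\varphi)=\|\varphi\|_V^2+(M^k\varphi,\varphi),\qquad M^k=\frac1{\beta^k}\Big(I-\chi_{\{|p^k|>\alpha\}}\frac{p^k\otimes p^k}{\beta^k|p^k|}\Big).$$
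Choose $x_0\in\Omega$ with $p_0(x_0)\ne0$, and let $U_s$ be the ball of radius $s$ around $x_0$. Take $p^k=p_\alpha$. Let $\beta^k=\alpha$ on $U_s$ and $\beta^k=\beta_\alpha$ elsewhere. For $s=0$ the form $Q$ is coercive.

Fix a smooth $\varphi$ with compact support in $\{p_0\ne0\}$ and $\varphi(x_0)=p_0(x_0)$. Since $p_\alpha\to p_0$ uniformly, we have for small $\alpha$ and $s$
$$Q(\varphi)\le C+(C\alpha^{-1}-c\alpha^{-2})\operatorname{meas}U_s .$$
This is negative if $\operatorname{meas}U_s=C_1\alpha^2$, with $C_1$ large and $\alpha$ small.

The infimum of $Q$ on the unit sphere of $V$ is continuous in $s$, so it vanishes for some smaller radius. The associated operator is a compact self-adjoint perturbation of the identity, and it then has a nontrivial kernel. Hence the Newton system of [8] is not uniquely solvable at a point with $p^k=p_\alpha$, $\beta^k\ge\alpha$ and $\|\beta^k-\beta_\alpha\|_{L^4}\le C\alpha^{1/2}$.
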